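# How Unstable Can a Market for Privacy Differentiated "Free" Services Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Huang and Sankar, providers of free online services first advertise a privacy risk and then compete on quality of service (QoS). Their simulations suggest that markets with more than two service providers (SPs) are unstable. This paper measures how severe that instability can be. Call a pure profile of privacy risks *$K$-stable* if no SP can multiply its profit by more than $K$ by changing its risk. For linear cost and revenue functions and a covered market, we show that: (i) every two-SP market has a $3/2$-stable profile, and $3/2$ is optimal; (ii) for every $m\ge3$ and every $K$, some market of $m$ identical SPs, in which private data is sufficiently profitable, has no $K$-stable profile; and (iii) if the net return on private data is positive but below the consumers' valuation of privacy, and the density of privacy tolerances is within $\beta\le1/20$ of uniform, then the worst-case factor for $m$ identical SPs is $\exp(\Theta(\beta m))$ once $\beta m$ exceeds a constant.

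**Keywords:** free online services, privacy-differentiated services, Hotelling model, approximate equilibrium, lower bounds.

## I. Introduction

A free search engine or social network is paid for with consumer data, so its privacy policy is one of its main means of differentiation. Huang and Sankar [1] model this as a game in which SPs choose privacy risks and then QoS. They give closed form strategies for two SPs. For three SPs, they observe numerically that iterated best responses fail to settle.

Such an observation is compatible with a market that is stable in practice. Rewriting a privacy policy is costly, and a search engine may keep its policy unless a change would, say, double its profit. It is therefore natural to hope that the two-SP analysis extends to more SPs once exact equilibrium is relaxed to approximate equilibrium. We show how far this extension can go.

### A. Related Work

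With uniform tolerances, the game of [1] is a form of the location-then-price game with quadratic transport costs [2]. The change of variables that shows this is in the spirit of Cremer and Thisse [3]. Brenner [4] studies exact equilibria of that game for three to nine firms, partly numerically. For two firms with sufficiently different costs, exact pure equilibria can fail to exist [5], [6]. These works do not bound the distance from equilibrium.

**Approximate equilibria in spatial competition.** The closest results concern games without a pricing stage. Feldotto *et al.* [7] show that the best factor for three firms on the Hotelling line is $(1+\sqrt{17})/4\approx1.28$. Fournier [8] shows that an arbitrarily small change to the uniform density can destroy exact equilibria. He also shows that, for a fixed positive Lipschitz density, the best factor tends to $1$ as the number of firms grows. In a different model, where sellers price datasets, Ray Chaudhury *et al.* [9] rule out the factor $1.363$. We know of no earlier unbounded lower bound, or matching bounds, for location-then-price competition.

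Our proofs use several known ideas. The two-SP upper bound approximates the game by a potential game [10], a device familiar from weighted network design [11]. The geometric decay of market shares in Appendix E is related to the finiteness argument of Shaked and Sutton [12]. Appendix F uses an increment argument together with a rising-sun covering.

### B. Our Contributions

All of our results concern pure strategies in the linear model of [1], with the full interval of privacy risks available.

1. For two SPs with arbitrary untargeted revenues and tolerance distribution, the worst-case factor is exactly $3/2$.
2. For each $m\ge3$, no finite factor works for all markets, even when the SPs are identical. These examples use a high return on private data.
3. For identical SPs and a moderate return on data, including the value in the three-SP experiment of [1], we find the worst case over densities within $\beta\le1/20$ of uniform. It is $\exp(\Theta(\beta m))$ for large $\beta m$, and it is bounded when $\beta m$ is bounded.

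### C. Organization of the Paper

Section II presents the model. Section III treats two SPs and Section IV treats multiple SPs. Section V concludes, and the appendices contain the proofs.

## II. Problem Model and Game Formulation

### A. Market Model

There are $m\ge2$ SPs. In the first stage, each $SP_i$ chooses a privacy risk $\varepsilon_i\in[0,\bar\varepsilon]$. In the second stage it chooses a QoS $v_i$. In the third stage each consumer picks an SP.

Let $q_i=\varepsilon_i/\bar\varepsilon$. Let $F$ be the continuously differentiable distribution function on $[0,1]$ of the consumers' risk tolerance, measured in units of $\bar\varepsilon$. As in [1], the consumer at quantile $\xi\in[0,1]$ obtains utility
$$v_i+t\,(\xi-F(q_i))\,\varepsilon_i$$
from $SP_i$, and $SP_i$ earns $r\varepsilon_i+p_i-cv_i-c\lambda\varepsilon_i$ per consumer. Here $c,t>0$, and $p_i$ is the untargeted revenue. The SPs are *identical* if all $p_i$ are equal. The ratio
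$$A=\frac{r/c-\lambda}{t}$$
compares the net return on private data with the consumers' valuation of privacy.

**Modelling Assumption 1.** Every consumer uses an SP, and the requirement $v_i\ge0$ does not bind.

Adding a large constant to every $p_i$ ensures this. It raises all equilibrium QoS levels equally and changes no profit.

**Modelling Assumption 2.** No SP chooses a QoS at which its profit per consumer is negative. Ties go to the SPs with the largest profit per consumer, and are split equally among them.

This is the usual convention for Bertrand competition with unequal costs.

### B. Approximate Subgame Perfect Nash Equilibrium

A *continuation rule* selects a pure second-stage equilibrium for every profile of risks. For $K\ge1$, a profile of risks is **$K$-stable** if, under some continuation rule, no SP can obtain more than $K$ times its profit by changing its own risk.

The $1$-stable profiles are the first-stage outcomes of pure subgame perfect Nash equilibria (SPNE). Our lower bounds hold for every continuation rule.

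### C. A Normal Form

Choose scale parameters $R,\eta>0$ and a number $y_+$, and put
$$x=R\xi,\qquad y=y_++\frac{q-1}{\eta},\qquad k(y)=\frac R\eta\,q\,(F(q)-A)+\text{const}. \tag{1}$$
Consumers now fill $[0,R]$ with unit density, and SPs choose *locations* in $Y=[y_+-1/\eta,\,y_+]$. Let $a_i$ and the *margin* $P_i\ge0$ be, respectively, $p_i$ and the profit per consumer, each multiplied by $R/(\eta ct\bar\varepsilon)$.

Up to a positive factor and a term common to all SPs, consumer $x$ receives from $SP_i$ the *offer*
$$\ell_i(x)-P_i,\qquad\text{where}\quad \ell_i(x)=a_i+xy_i-k(y_i).$$
Write $U=\max_i(\ell_i-P_i)$. Let $n_i$ be the mass of consumers served by $SP_i$, called its *share*, and let $\pi_i=P_in_i$. This rescaling preserves profit ratios. An SP is *active* if $\pi_i>0$. For identical SPs we take $a_i=0$.

**Lemma 1.** *Every location profile has a pure second-stage equilibrium. Every such equilibrium has the following properties.*

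*(a) If $\ell_i\ge\ell_j+g$ for all $j\ne i$ on a consumer interval of length $l$, then $\pi_i\ge gl$.*

*(b) If $SP_j$ is inactive, then $\ell_j\le\max_{i\ne j}(\ell_i-P_i)\le U$ on $[0,R]$.*

*(c) If $SP_i$ and $SP_j$ are distinct and active, then $P_i\le|y_i-y_j|\,n_i$.*

The proof is in Appendix A.

## III. Two-SP Market

**Theorem 1.** *Every two-SP market has a $3/2$-stable profile. For every $K<3/2$, there are $A>0$, revenues $p_1>p_2$, and a smooth $F$ with positive density for which no profile is $K$-stable.*

The proof is in Appendix C.

In the extremal example, the weaker SP survives only at a risk level far from that of its rival. The stronger SP can then raise its profit by almost one half by copying the weaker SP's privacy policy. Theorem 1 says that no two-SP market is less stable than this.

## IV. Market with Multiple Service Providers

### A. Consumers with Arbitrarily Distributed Privacy Risk Tolerance

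**Theorem 2.** *For every $m\ge3$ and $K\ge1$, there are $A>0$ and a smooth $F$ with positive density such that the market with $m$ identical SPs has no $K$-stable profile.*

The proof is in Appendix D. The value of $A$ that it uses grows with $K$.

We illustrate the idea for $m=3$. The market has four attractive locations, $-1$, $0$, $\delta$ and $Q$, where $1/Q\ll\delta\ll1$. Locations $0$ and $\delta$ are close substitutes. Location $Q$ serves a small niche. Location $-1$ is inferior for every consumer, but it is profitable when the SP next to it keeps a high margin. This produces the following cycle.

| Occupied locations | Move | Order of profit before | Order of profit after |
|---|---|---|---|
| $0,\ \delta,\ Q$ | $\delta\to-1$ | $\delta$ | $1$ |
| $-1,\ 0,\ Q$ | $Q\to\delta$ | $1/Q$ | $\delta$ |
| $-1,\ 0,\ \delta$ | $-1\to Q$ | $0$ | $1/Q$ |

The proof must also exclude every other profile, including those in which one SP accepts a worse location and thereby makes room for a rival.

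### B. Consumers with Nearly Uniform Privacy Risk Tolerance

We next fix the cost and revenue parameters and keep the distribution close to uniform. The three-SP experiment of [1] has $A=13/14$, which is in the range of the following theorem.

**Theorem 3.** *Fix $0<A<1$. There is a constant $C=C(A)$ such that the following hold for $m\ge2$ identical SPs and $0<\beta\le1/20$.*

*(a) If $\beta m\ge C$, there is a smooth $F$ with $|F'-1|\le\beta$ for which no profile is $\exp(\beta m/C)$-stable.*

*(b) For every $F$ with $|F'-1|\le\beta$, there is an $\exp(C(1+\beta m))$-stable profile.*

Parts (a) and (b) are proved in Appendices E and F. The distribution in (a) depends on $m$.

In this setting, a stability guarantee independent of $m$ holds for all densities within $\beta$ of uniform if and only if $\beta=O(1/m)$. Knowing the density to within one percent still allows exponential instability.

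For (a), we make $k$ linear on about $1/\beta$ pieces. If about $\beta m$ SPs share a piece, one of them earns an exponentially small profit. That SP will move to capture very small opportunities, which activates a small copy of the cycle above. For (b), we show that any perturbation leaves room to place all the SPs with profits that are at worst exponentially small in $\beta m$.

## V. Conclusions

The contrast between two and more SPs observed in [1] persists, in the worst case, however reluctant the SPs are to move. Two SPs can always be stabilized within a factor $3/2$, whereas no universal factor exists for three. Near the uniform distribution, with $0<A<1$, the worst-case factor for identical SPs is exponential in $\beta m$.

These results measure relative gains, and the SP that moves may have a small absolute profit. They do not address mixed strategies. It remains open whether a universal factor exists when $F$ is exactly uniform and the untargeted revenues differ.

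## Appendix A: Proof of Lemma 1

For (a), any margin below $g$ wins the whole interval. If (b) failed, a small positive margin would give $SP_j$ a positive profit.

For (c), an active SP serves the whole interval on which its offer equals $U$, because it would undercut rather than share. Active SPs therefore have distinct locations, say $y_i<y_j$. Just to the right of the interval of $SP_i$, the convex function $U$ has slope at most $y_j$. Cutting $P_i$ by a small $u$ thus gains at least $u/(y_j-y_i)$ consumers. This cut is unprofitable, which gives (c).

Existence is standard (compare [13]). Suppose first that the locations are distinct. Then $n_i=(b^+-b^-)_+$, where $b^+$ is the minimum of $R$ and the indifference points with rivals on the right, and $b^-$ is the maximum of $0$ and the indifference points with rivals on the left. These points are affine in the margins. Hence $\pi_i$ is continuous, and it is log-concave in $P_i$ where positive.

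Kakutani's theorem gives an equilibrium with margins restricted to $[0,\bar P]$. The arguments for (b) and (c) still apply, and they bound the active margins independently of $\bar P$. By log-concavity, the restriction can be removed when $\bar P$ is large.

At a shared location, keep one SP with the largest $a_i$ and fix the other margins there at zero. Restrict the kept SP's margin to at most its lead in $a_i$. The same argument, with the tie rule, gives an equilibrium. ∎

## Appendix B: Markets with Prescribed Sites

Fix $R$, a finite set $\mathcal T$ of *sites*, and lines $\Lambda_T(x)=Tx-k_T$ for $T\in\mathcal T$. For $\sigma>0$ define
$$\psi(y)=\min_{T\in\mathcal T}\bigl(k_T+\sigma|y-T|\bigr). \tag{2}$$
*Attach* each location $y$ to a minimizing site $T$, and call $\tau=|y-T|$ its *offset*. If $k(y)\ge\psi(y)-w$ and $0\le x\le\sigma/2$, then
$$xy-k(y)\le\Lambda_T(x)-\sigma\tau/2+w. \tag{3}$$

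**Lemma 2.** *Let $W=[\min\mathcal T-1,\ \max\mathcal T+1]$.*

*(a) For all $\sigma,w>0$, there are $A>0$ and a smooth $F$ with positive density whose normal form satisfies $Y\supseteq W$, $k\ge\psi-w$ on $Y$, and $k\le\psi+w$ on $W$.*

*(b) Fix $K$, $m$ and the $a_i$. Let $\sigma$ be sufficiently large and $w\le1$. In every $K$-stable profile of this market in which all SPs are active, all offsets are $O(1/\sigma)$, uniformly in $w$.*

*Proof.* (a) Let $y_+=\max W$. Mollify $\psi$ to a smooth $\tilde\psi$ with $|\tilde\psi-\psi|\le w/2$ and $\tilde\psi'\ge-\sigma$, and with $\tilde\psi'=-\sigma$ to the left of $W$. For a suitable constant, $\Gamma(y)=\tilde\psi(y)+\sigma y+\text{const}$ is nondecreasing and vanishes to the left of $W$. Put
$$\theta=1-\frac{\eta\Gamma(y_+)}R,\qquad F(q)=\theta q+\frac{\eta\Gamma(y)}{Rq},\qquad A=\frac\sigma R+2\theta .$$
For small $\eta$, the second term of $F$ vanishes unless $q$ is near $1$. Then $F$ is smooth, $F(0)=0$, $F(1)=1$, and $F'\ge\theta-\eta\Gamma/(Rq^2)>0$. Substituting in (1) gives
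$$k(y)=\tilde\psi(y)+R\theta\eta\,(y_+-y)^2.$$
The last term is nonnegative, and it is at most $w/2$ on $W$ when $\eta$ is small.

(b) Let $SP_i$ have the largest offset $\tau$. All distances between SPs are $O(1+\tau)$. By Lemma 1(c), so are all margins and profits. At a consumer of $SP_i$ we have $\ell_j\le\ell_i+P_j$ for every $j$. Hence, by (3),
$$\ell_j\le\ell_i+O(1+\tau)\le O(1+\tau)-\sigma\tau/2\quad\text{on }[0,R].$$
By Lemma 1(a), moving to a site earns $SP_i$ at least $R\sigma\tau/2-O(1+\tau)$. Stability gives $\sigma\tau=O(1+\tau)$, and so $\tau=O(1/\sigma)$. ∎

## Appendix C: Proof of Theorem 1

Take $R=1$. Let $g_i=\ell_i(1/2)$, $\mu=g_1-g_2$ and $d=|y_1-y_2|$.

If both SPs are active, the first-order conditions give $P_i=dn_i$ and $n_1=\frac12+\frac\mu{3d}$, so $|\mu|<3d/2$. If $d>0$ and $SP_2$ is inactive, Lemma 1(b) and the optimality of $P_1$ give $P_1=\mu-d/2\ge d$. The case $d=0$ is ordinary Bertrand competition. Thus in every equilibrium
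$$\pi_1=\begin{cases}0,&\mu\le-3d/2,\\ (3d/2+\mu)^2/(9d),&|\mu|<3d/2,\\ \mu-d/2,&\mu\ge3d/2,\end{cases} \tag{4}$$
and $\pi_2$ is obtained by replacing $\mu$ with $-\mu$.

**Upper bound.** Define $\tilde\pi_1$ by replacing the last case of (4) with $2\mu/3$, and define $\tilde\pi_2$ symmetrically. These functions are continuous and satisfy
$$\tilde\pi_i\le\pi_i\le\tfrac32\tilde\pi_i,\qquad \tilde\pi_1-\tilde\pi_2=\tfrac23(g_1-g_2).$$
Let $\Phi=\tilde\pi_1+\frac23g_2=\tilde\pi_2+\frac23g_1$. A move by $SP_i$ changes $\Phi$ and $\tilde\pi_i$ by the same amount. At a maximizer of $\Phi$ on $Y^2$, no SP can therefore raise its $\tilde\pi_i$. That profile is $3/2$-stable.

**Lower bound.** Fix $\Delta\in(K,3/2)$ and take $a_1=\Delta$, $a_2=0$. Apply Lemma 2 with sites $0$ and $1$, lines $\Lambda_0=0$ and $\Lambda_1=x-\frac12$, large $\sigma$, and $w<(3/2-\Delta)/2$.

Suppose that $SP_1$ has offset $\tau$ and that $SP_2$ moves to the site to which $SP_1$ is not attached. By (3),
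$$\mu\le\Delta+2w-\sigma\tau/2<\tfrac32(1-\tau)\le\tfrac32d,$$
so $SP_2$ earns a positive profit. Also, $SP_1$ can always earn $\Delta$ by moving to $y_2$.

Both SPs are therefore active in a $K$-stable profile. By (4) and Lemma 2(b), $\pi_1\le d\le1+O(1/\sigma)$. For large $\sigma$ this contradicts $\Delta\le K\pi_1$. ∎

## Appendix D: Proof of Theorem 2

Non-existence for a given $K$ implies non-existence for all smaller $K$, so we take $K$ large. Put $\delta=K^{-2}$ and $J=[-2,1]$. The *core sites* are $-1$, $0$ and $\delta$, with lines
$$\Lambda_{-1}(x)=-x-\tfrac1{10},\qquad\Lambda_0(x)=0,\qquad\Lambda_\delta(x)=\delta(x-1).$$
Let $\psi_0$ be the function (2) for these three sites. The following lemma is also used for Theorem 3(a).

**Lemma 3.** *Let $K$ exceed a suitable absolute constant, and let $\sigma\ge K^4$ and $0<w\le K^{-4}$. Consider identical SPs with $R\ge4$ and $Y\supseteq J$. Suppose that*
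$$|k-\psi_0|\le w\ \text{ on }J,\qquad xy-k(y)\le-1\ \text{ for }x\in[0,2],\ y\in Y\setminus J. \tag{5}$$
*Then no $K$-stable profile has all three of the following properties:*

*(i) every SP earns at least $32w$;*

*(ii) SPs located in $J$ serve only consumers in $[0,4]$;*

*(iii) some SP earns at most $K^{-4}$, or each of $0$ and $\delta$ has an SP within distance $\delta/4$.*

*Proof.* Suppose that such a profile exists. By (i), all SPs are active. In this proof only locations in $J$ are attached to sites, and all implied constants are absolute.

The line $\Lambda_0$ exceeds the other two core lines by at least $\delta/2$ on $[0,\frac12]$. The same holds for $\Lambda_\delta$ on $[\frac32,2]$. Let $T\in\{0,\delta\}$, and consider an SP whose rivals attached to $T$ all have offset at least $\tau$. By (3), (5) and Lemma 1(a), moving to $T$ earns it at least
$$\tfrac14\min(\delta,\sigma\tau)-w. \tag{6}$$

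*Step 1: both $0$ and $\delta$ have an SP within distance $\delta/4$.* Otherwise (iii) provides an SP that earns at most $K^{-4}$. By (6) it can earn $\delta/4-w>K^{-3}$, a contradiction.

Call these two SPs $SP_1$ and $SP_2$, respectively. By (ii) and Lemma 1(c), every SP within $\delta/4$ of $\{0,\delta\}$ has margin at most $8\delta$ and profit at most $32\delta$.

*Step 2: every SP in $J$ is attached to $0$ or $\delta$, with offset $O(1/(K\sigma))$.* Let $\tau_*$ be the least distance from an SP to $\{0,\delta\}$. Apply Lemma 1(a) on $[0,1]$. It shows that $SP_1$ can earn at least $\min(\frac1{10},\sigma\tau_*/2)-2w$ by moving to $0$. This is at most $32K\delta=32/K$, so $\sigma\tau_*=O(1/K)$.

The SP attaining $\tau_*$ has margin at most $8\delta$. Its offer shows that $U\ge-O(1/K)$ on $[0,4]$. By (ii), every $SP_i$ in $J$ has $\ell_i\ge U$ at some point of $[0,4]$. The claim now follows from (3).

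*Step 3: no two SPs are attached to the same site.* Suppose that several are attached to $T\in\{0,\delta\}$. Let $SP_i$ have the largest offset $\tau$ among them, and let $SP_j$, $j\ne i$, have the smallest offset $\tau'$.

Lemma 1(c) gives $P_j\le8\tau$ and $\pi_i\le32\tau$. Hence $w\le\tau$ by (i). At a consumer $x\le4$ of $SP_i$,
$$-8\tau\le\ell_i(x)-\ell_j(x)\le8\tau-\sigma(\tau-\tau')+2w.$$
It follows that $\tau'\ge\tau/2$. Step 2 gives $\tau\le K^{-4}$, so $\min(\delta,\sigma\tau')\ge K^2\tau$. By (6), $SP_i$ can earn $K^2\tau/4-\tau>32K\tau$, a contradiction.

*Step 4: $SP_2$ gains by moving to $-1$.* By Steps 2 and 3, the only SPs in $J$ are $SP_1$ and $SP_2$. Moreover, $-\frac1{10}\le\ell_1\le w$ on $[0,2]$. Move $SP_2$ to $-1$ and consider any second-stage equilibrium.

All rivals of $SP_1$ are now at distance at least $2/3$ from it. Raising $P_1$ by $u$ therefore loses at most $3u$ consumers, and optimality implies $n_1\le3P_1$.

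Suppose that $P_1<2/5$. Then the offer of $SP_1$ exceeds $-\frac12$ on $[\frac12,2]$, where all other offers are below $-\frac12$. This gives $n_1\ge3/2>3P_1$, a contradiction. Hence $P_1\ge2/5$.

With margin $\frac1{10}$, $SP_2$ would offer at least $-\frac3{10}-w$ on $[0,\frac1{10}]$ and win that interval. It therefore earns at least $1/100$. This exceeds $32K\delta$, contradicting stability. ∎

**The construction.** Take $R=4$ and $Q=K^4(m^2+34K)^2$, and write $u=Q(x-4)+m$. To the core sites add the *far sites* $jQ$, for $1\le j\le m-2$, with lines
$$\Lambda_{jQ}(x)=ju-j^2/2.$$
Apply Lemma 2(a), choosing first $\sigma$ large and then $w$ small.

For large $\sigma$ we have $\psi=\psi_0$ on $J$. By (3), an SP attached to $jQ$ has $\ell_i\le ju$, which is at most $-Q$ on $[0,2]$. A location outside $J$ that is attached to a core site has offset at least $1-\delta$. Thus (5) holds. Suppose that a $K$-stable profile exists. We verify (i)–(iii). Property (ii) is automatic because $R=4$.

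Each of the $m$ sites other than $-1$ has a line that is strictly highest on some consumer interval. For $0$ and $\delta$, use the intervals in the proof of Lemma 3. For $jQ$, use $|u-j|\le\frac14$. Any $m-1$ rivals leave one of these sites with no rival attached to it. By (3) and Lemma 1(a), every SP can therefore secure a profit $\gamma>0$ that does not depend on large $\sigma$ or small $w$. So every SP earns at least $\gamma/K$, which gives (i) for small $w$.

By Lemma 1(c), any two SPs are at least $\gamma/(16K)$ apart. By Lemma 2(b), all offsets are $O(1/\sigma)$. For large $\sigma$, the SPs are therefore attached to distinct sites. If no far site is used, then all three core sites are used, and (iii) holds.

Suppose instead that some $SP_i$ is attached to a far site $jQ$. At least two SPs are attached to core sites. These SPs have margins at most $8$ and profits at most $32$.

None of them can earn more than $32K$ by moving to $0$. By Lemma 1(a), some line $\ell_h$ must therefore exceed $-33K$ somewhere on $[0,1]$. It belongs to an SP attached to a core site, so its slope is at most $2$ in absolute value. Hence $U\ge-34K$ on $[0,4]$.

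Consumers of $SP_i$ satisfy $ju\ge U$, so they have $-34K\le u\le m$. Therefore $n_i\le(m+34K)/Q$ and $P_i\le m^2+34K$. This gives $\pi_i\le K^{-4}$, and (iii) holds again. Lemma 3 yields a contradiction. ∎

## Appendix E: Proof of Theorem 3(a)

In (1), take $\eta=1/(2R)$ and $y_+=(2-A)R$. Then $y=R(2q-A)$, the interval $Y=[-AR,(2-A)R]$ contains $[0,R]$, and
$$k(y)=\tfrac12y^2+\kappa(y)+\text{const},\qquad\kappa(y)=2R^2q\,(F(q)-q). \tag{7}$$
For locations $y_1<\dots<y_m$, let $d_i=y_{i+1}-y_i$, and let $s_i=(k(y_{i+1})-k(y_i))/d_i$ be the chord slope. The consumer indifferent between $SP_i$ and $SP_{i+1}$ is
$$b_i=s_i+(P_{i+1}-P_i)/d_i. \tag{8}$$

**Lemma 4.** *Suppose that the SPs are identical and that $|k'(y)-y|\le h$ on $Y$.*

*(a) If every consumer has two SPs within distance $h$, then every active SP has margin at most $24h^2$ and share at most $18h$.*

*(b) If some SP earns less than $2h^3/K$ in a $K$-stable profile, then every consumer has two SPs within distance $44h$.*

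*Proof.* Put $V(x)=x^2-k(x)$ and $u=|y_i-x|/h$. Since $V(x)-\ell_i(x)=\int_x^{y_i}(k'(z)-x)\,dz$,
$$h^2(u^2/2-u)\le V(x)-\ell_i(x)\le h^2(u^2/2+u). \tag{9}$$

(a) Let $P^*$ be the largest active margin. By Lemma 1(b), $U\ge\ell_j-P^*$ for every $j$. Hence $U\ge V-\frac32h^2-P^*$. If an active $SP_i$ serves $x$, then (9) gives
$$u^2/2-u\le\tfrac32+(P^*-P_i)/h^2. \tag{10}$$
When $P_i=P^*$, this gives $u\le3$ and $n_i\le6h$. Choose $j\ne i$ with $|y_j-x|\le h$. If $SP_j$ is active, Lemma 1(c) gives $P^*\le4h\cdot6h$. Otherwise Lemma 1(b) and (9) give $P^*\le\ell_i(x)-\ell_j(x)\le2h^2$. Now (10) gives $u<9$ for every active SP and each of its consumers.

(b) If $R\le22h$, the claim follows from $|Y|=2R$. Suppose that $R>22h$, and that some $x_0\in[0,R]$ has no SP within distance $5h$. By (9), an SP moving to $x_0$ leads all rival lines by at least $\frac52h^2$ within distance $h$ of $x_0$. It earns more than $2h^3$, contradicting stability. So every consumer has an SP within $5h$. Apply this to $x$ and to a consumer at distance $11h$ from $x$. ∎

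**The construction.** In the rest of this appendix, constants may depend on $A$. Let $N=\lceil C_1/\beta\rceil$ for a large constant $C_1$, and put
$$K=2^{m/(240N)},\quad\sigma=K^4,\quad R=N\sigma,\quad\rho=K^{-16},\quad z=\psi_0(1)/3.$$
Here $\psi_0$ is as in Appendix D, so $\sigma/4\le z\le\sigma/3$. If $C$ is large, the assumption $\beta m\ge C$ makes $m/N$ and $K$ as large as we need, and $K\ge\exp(\beta m/C)$.

Let $\hat k$ be the continuous function that equals $\psi_0$ on $[-\sigma,1]$ and elsewhere has derivative
$$\hat k'(y)=\begin{cases}
y,&y<-\sigma,\\
0,&1<y<z,\\
\sigma+\sigma(y-z)/\rho,&y\in Z:=[z,z+\rho],\\
\sigma\max(2,\lceil y/\sigma\rceil),&z+\rho<y<R,\\
y-(H/R)\,\chi(y/R),&y>R.
\end{cases}$$
Here $\chi$ is a fixed smooth function with integral $1$ and compact support in $(1,2-A)$, and
$$H=\int_{-\sigma}^R(\hat k'(y)-y)\,dy=O(\sigma R).$$
We have $|\hat k'(y)-y|=O(\sigma)$ throughout. Since $N$ is large, $\hat k'\ge R$ for $y>R$. The function $\hat k-y^2/2$ takes the same constant value on $y\le-\sigma$ and near the right end of $Y$.

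The function $\hat k$ has at most $N+9\le2N$ smooth pieces. Smooth it inside a *zone* of length $w$ around each breakpoint. This gives a smooth $k$ with $|k-\hat k|\le w$ and $|k'(y)-y|=O(\sigma)$. The number $w>0$ is chosen last and is sufficiently small.

Define $F$ by (7), with the constant chosen so that $\kappa$ vanishes near both ends of $Y$. On the support of $\kappa$ we have $q\ge A/4$, $\kappa'=O(\sigma)$ and $\kappa=O(\sigma R)$. Therefore
$$|F'-1|=\Bigl|\frac{\kappa'}{Rq}-\frac{\kappa}{2R^2q^2}\Bigr|=O(1/N),$$
which is at most $\beta$ for large $C_1$. Also $F(0)=0$ and $F(1)=1$.

To check (5), let $x\in[0,2]$. For $y<-2$ we have $xy-\hat k(y)\le-\sigma$. For $y\ge1$, the function $xy-\hat k(y)$ is maximized at $y=z$, where it is at most $-z$. So (5) holds.

Suppose that a $K$-stable profile exists. We verify (i)–(iii) of Lemma 3.

*Step 1: every SP can enter $Z$.* Suppose that an SP has $n$ rivals in $Z$, and put $\zeta=\rho/(2n+2)$. Then $Z$ contains an interval $(y_0-\zeta,y_0+\zeta)$ with no rival in it.

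For $x\in[\sigma,2\sigma]$, the function $y\mapsto xy-\hat k(y)$ is unimodal on $Y$. Its peak lies in $Z$, where its second derivative is $-\sigma/\rho$. The consumers whose peak is within $\zeta/4$ of $y_0$ form an interval of length $\sigma\zeta/(2\rho)$. On this interval, the line of $y_0$ leads every rival line by at least
$$\frac{\sigma\zeta^2}{4\rho}-2w\ge\frac{\sigma\zeta^2}{8\rho}.$$
Moving to $y_0$ therefore earns at least
$$\frac{\sigma^2\zeta^3}{16\rho^2}=\frac{K^{-8}}{128(n+1)^3}. \tag{11}$$
Thus every SP earns at least $K^{-9}/(128m^3)$, which gives (i) for small $w$. Each zone also contains at most one SP, since two SPs in one zone would each earn at most $wR^2$.

*Step 2: shares and margins are polynomial in $K$.* Order the SPs by location. Since $\sum n_i=R$ and $\sum d_i\le2R$, some $i<m$ has $n_i+d_i\le3R/(m-1)\le3\sigma$. By Lemma 1(c), this SP earns at most $27K^{12}$.

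Apply Lemma 4(b) with $h=K^5$, and then Lemma 4(a) with $h=44K^5$. All shares are at most $K^6$, and all margins are at most $K^{11}$.

*Step 3: at least two SPs lie in $Z$.* Suppose not. Removing $Z$ and the zones from $Y$ leaves at most $2N$ intervals, which contain at least $m-1-2N\ge m/2$ SPs. One of these intervals contains $L\ge m/(4N)$ SPs.

On that interval $k'$ is constant, or everywhere at most $0$, or everywhere at least $R$. So the slopes $s_i$ between consecutive SPs in it all have the same nearest point $\bar s$ in $[0,R]$. By (8) and Lemma 1(c),
$$-n_i\le b_i-s_i\le n_{i+1}.$$
Among the $L-1$ boundaries between these SPs, some $g\ge(L-1)/2$ consecutive ones lie weakly on the same side of $\bar s$. Suppose that they lie on the right; the other case is symmetric.

For each of them $\bar s\le b_i<R$, and hence $s_i\le\bar s$. Thus $b_{i+1}-b_i=n_{i+1}\ge b_i-\bar s$. The distances $b_i-\bar s$ therefore at least double from one boundary to the next, and each of them is at most $K^6$.

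The SP between the first two of these boundaries consequently has share at most $2^{2-g}K^6$. Since $2^{-g}\le\sqrt2\,K^{-30}$, its profit is at most $6K^{-13}$. By (11) with $n\le1$, it can earn $K^{-8}/1024$. This contradicts stability.

*Step 4: conclusion.* By Steps 2 and 3 and Lemma 1(c), an SP in $Z$ has margin at most $\rho K^6\le1$ and profit at most $\rho K^{12}=K^{-4}$. This gives (iii).

Its offer is at least $z(x-3)-2$, whereas an SP in $J$ offers at most $x+w$. The first quantity is larger for all $x\ge4$, which gives (ii). Lemma 3 yields a contradiction. ∎

## Appendix F: Proof of Theorem 3(b)

The main difficulty is to place many active SPs on a function $k$ that need not be convex. The next lemma finds points at which any loss of convexity is small relative to a weight carried by the previous point. All implied constants in this appendix are absolute.

**Lemma 5.** *Let $k$ be defined on an interval $I_0$ of length $1$, with all chord slopes in an interval of length $3$. For every $L\ge1$ there are points $y_1<\dots<y_L$ in $I_0$ and weights $\omega_i\in[e^{-O(L)},4]$ such that the gaps $d_i$ are decreasing and at least $e^{-O(L)}$, and*
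$$s_i-s_{i-1}\ge\omega_i/2-\omega_{i-1}/8\qquad(1<i<L). \tag{12}$$

*Proof.* Let $B=2^{30}$ and $\nu_0=1$. We construct nested intervals $I_j$ of length $B^{-j}$, with left endpoints $z_j$ and chord slopes $M_j$.

At step $j$, split $I_j$ into $B$ equal children. Let $M_j+\Delta_j$ be the largest chord slope of a child. The children's slopes average to $M_j$, so $\Delta_j\ge0$ and each of them is at least $M_j-B\Delta_j$.

- If $B\Delta_j\le\nu_j/32$, call step $j$ *quiet*. Let $I_{j+1}$ be the rightmost child, and put $\nu_{j+1}=\nu_j/32$.
- Otherwise let $I_{j+1}$ be a child of largest slope, and put $\nu_{j+1}=\nu_j+\Delta_j$.

In both cases, $\Delta_j$ and $|M_{j+1}-M_j|$ are at most $\nu_{j+1}$. The quantity $M_j-\nu_j$ is unchanged at a step that is not quiet. At a quiet step,
$$M_{j+1}-\nu_{j+1}\ge M_j-\nu_j/16. \tag{13}$$
Hence $M_j-\nu_j$ is nondecreasing, and $\nu_j\le1+M_j-M_0\le4$.

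Stop after $2L$ quiet steps. The total decrease of $\log_2\nu_j$ is at most $10L$, so its total increase is at most $10L+2$. Each step that is not quiet multiplies $\nu_j$ by at least $1+1/(32B)$. The process therefore stops after $O(L)$ steps, and $\nu_j\ge2^{-10L}$ throughout.

Call step $j$ *bad* if $\nu_{j+u}>2^{10u}\nu_j$ for some $u\ge1$ within the process. Working from the left, cover the bad steps by disjoint blocks $[j,j+u)$ of this kind. Over each block $\log_2\nu$ increases by more than $10u$. So there are at most $\lfloor(10L+2)/10\rfloor=L$ bad steps.

We can therefore choose quiet steps $j_1<\dots<j_L$ that are not bad. Set $y_i=z_{j_i}$ and $\omega_i=\nu_{j_i}$. Since $y_{i+1}$ lies in the rightmost child of $I_{j_i}$,
$$\tfrac12B^{-j_i}\le d_i\le B^{-j_i}.$$
This proves the claims about the gaps.

It remains to estimate the slopes. For every step $l$,
$$|k(z_{l+1})-k(z_l)-M_l(z_{l+1}-z_l)|\le\Delta_lB^{-l}. \tag{14}$$
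Indeed, summing over the children to the left of $z_{l+1}$ bounds the expression inside the absolute value from above. Summing over the remaining children bounds it from below.

Fix $i<L$ and write $j=j_i$. Sum (14) over $j\le l<j_{i+1}$, and use that step $j$ is quiet and not bad:
$$d_i\,|s_i-M_j|\le\sum_l\bigl(\Delta_l+|M_l-M_j|\bigr)B^{-l}\le\omega_iB^{-j}\Bigl(\frac1{32B}+\sum_{u\ge1}2^{10u+11}B^{-u}\Bigr)\le2^{-8}\omega_iB^{-j}.$$
Thus $|s_i-M_{j_i}|\le\omega_i/16$. By (13) and the monotonicity of $M_j-\nu_j$,
$$M_{j_i}-\omega_i\ge M_{j_{i-1}}-\omega_{i-1}/16.$$
Combining the last two estimates gives (12). ∎

**The profile.** Let $N=\min(m,\lfloor1/(20\beta)\rfloor)$ and $R=10N$. By (7),
$$|k'(y)-y|=R\,|F(q)-q+q(F'(q)-1)|\le2R\beta\le1.$$
Distribute the SPs among the windows $[10j-5,10j-4]$, for $1\le j\le N$. Give each window at least one SP and at most $L=\lceil m/N\rceil\le1+40\beta m$.

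Chord slopes within window $j$ lie in $[10j-6,10j-3]$. We may therefore place the SPs of each window by Lemma 5. Number all the SPs from left to right, and let $\omega_i$ be the weight of $SP_i$.

Put $s_0=0$, $s_m=R$ and $f_i=s_i-s_{i-1}$. Chord slopes between windows $j$ and $j+1$ lie in $[10j-1,10j+2]$. Hence $f_i\ge2$ whenever $SP_i$ is the first or last SP in its window.

**Profits in this profile.** Let $D_i=1/d_{i-1}+1/d_i$, omitting the missing term when $i=1$ or $i=m$. Define the stochastic matrix $\Pi$ whose nonzero entries are
$$\Pi_{i,i+1}=\frac1{d_iD_i},\qquad\Pi_{i,i-1}=\frac1{d_{i-1}D_i}.$$
By (8), the first-order conditions $n_i=D_iP_i$ take the row-vector form $n(2I-\Pi)=f$. The inverse $(2I-\Pi)^{-1}=\sum_{l\ge0}2^{-l-1}\Pi^l$ has nonnegative entries.

We claim that $\frac14\omega(2I-\Pi)\le f$. For the first and last SP in a window, this follows from $\omega_i/2\le2\le f_i$. For any other SP, the gap $d_{i-1}$ is smaller than the preceding gap, if there is one. Hence $\Pi_{i-1,i}\ge\frac12$, and the claim follows from (12).

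The solution of the linear system therefore satisfies $n_i\ge\omega_i/4>0$. With margins $P_i=n_i/D_i$, the boundaries (8) increase strictly within $(0,R)$, so the $n_i$ are the actual shares. By the log-concavity noted in Appendix A, the first-order conditions give a second-stage equilibrium. In it, every SP earns
$$\pi_i=n_i^2/D_i\ge e^{-O(L)}.$$

**Profits after a deviation.** After any one SP moves, every consumer still has two SPs within distance $40$. For $N\le2$ this holds because $|Y|\le40$. For $N\ge3$, at least two of the three nearest windows remain occupied.

Lemma 4(a), with $h=40$, bounds the deviating SP's profit by an absolute constant. The profile is therefore $e^{O(L)}$-stable, where $L\le1+40\beta m$. ∎
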